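# Backpropagation Through SDEs That Touch the Boundary: Differentiability, the Exact Tail Exponent, and a Viable Solver on Compact Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural stochastic differential equations (SDEs) are trained by fixing the noise and differentiating the solution. On a compact state space, this approach faces two limitations. (a) Lipschitz dynamics that stay in the space cannot reach its boundary, where bounded data often accumulate. (b) Square-root noise does reach the boundary, but its linearization blows up at first contact. We develop the gradient theory of square-root SDEs with inward drift, on any compact polyhedron and with arbitrarily coupled coordinates. (1) Solutions are continuously differentiable in their parameters and the pathwise gradient is unbiased, however weak the inward drift. (2) The gradient has moments of all orders below an explicit exponent, computed from the coefficients on the boundary. For every model that is elliptic in the interior, the Jacobian has no moment above this exponent. (3) An explicit solver stays in the polyhedron, and backpropagation through it converges in the same range of moments. (4) A reweighting of the solver's noise gives a gradient estimator with all moments bounded, even when the ordinary gradient has infinite variance.

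## 1 Introduction and Related Work

Symptom ratings, allele frequencies and market shares all have a floor and a ceiling. Lu, Liu, Nock and Yacoby (2025) model such data with neural SDEs that are *viable*, meaning that solutions never leave a given polyhedron. Their weighted sums parameterization (WSP) turns off the noise near the boundary and pushes the state inward. They argue, with experimental support, that viability improves both the fit and the stability of training. Training uses the *pathwise gradient*, the derivative of the solution at fixed noise (Li et al., 2020). We ask whether this gradient survives when the model may use the whole state space, including its boundary.

**Limitation 1: Lipschitz dynamics avoid the boundary.** Respondents often report the lowest value of a scale. A viable Lipschitz SDE started in the interior never gets there (Section 2). The classical remedy, used in Wright–Fisher and Cox–Ingersoll–Ross models, is noise that vanishes like the square root of the distance to the boundary.

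**Limitation 2: Square-root dynamics fall outside the theory of gradients.** The theory of stochastic flows (Kunita, 1990) applies only until the first boundary contact. After that, it does not say whether the derivative exists, whether it is unbiased, or whether automatic differentiation approximates it.

**Insight: The singular term only rescales one component.** Near a facet, the singular term in the equation for the normal component of the derivative is a multiple of that same component. Such noise has little effect on moments of order close to one. The inward drift compensates for it once the component is weighted by a power of the distance. We build one Lyapunov function that does this at all facets simultaneously and absorbs their interaction with no loss in the exponent.

**Shortcomings of existing results.** Pathwise derivatives are available for *reflected* SDEs in polyhedra (Andres, 2009; Lipshutz and Ramanan, 2019), whose noise coefficients are regular. For square-root noise that reaches the boundary, the pathwise results we know are scalar. Vostrikova (2009) differentiates the Bessel flow in dimension $\delta>1$. The closest work is that of Elad Altman (2018), who treats Bessel processes of every dimension. He finds the sharp integrability exponent $(2-\delta)^2/(4(1-\delta))$ for $\delta<1$, so the formula below is his in that case. His analysis uses an explicit expression for the derivative, which coupled systems lack. Epstein and Mazzeo (2013) obtain regularity of expectations on manifolds with corners, rather than of paths.

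In several dimensions, published results on the solution map itself typically require strong inward drift or special structure (Swart, 2002; DeBlassie, 2004; Xiong and Xu, 2026; Guasoni and Mayerhofer, 2026). We therefore derive the uniqueness we need along the way. Weighting by a power of the distance is an idea from Swart and DeBlassie. Recent domain-preserving solvers (e.g. Bréhier and Cohen, 2026) concern the convergence of states, whereas we need convergence of derivatives. Appendix A summarizes the comparison.

**Contributions.** **(1)** We prove that the solution map is continuously differentiable, with no Feller condition, ellipticity, or restriction on the corners (Theorem 1). **(2)** We show that the Bessel exponent, evaluated at the worst boundary point, is the exact moment threshold in every dimension (Theorems 1 and 2). **(3)** We give a viable solver whose gradients converge up to that threshold (Theorem 3). **(4)** We remove the heavy tails by importance sampling (Theorem 4).

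**Notation.** Let $K=\{z\in\mathbb R^D: d_s(z)\ge0,\ s=1,\dots,S\}$ be compact with nonempty interior. Each $d_s$ is affine with unit gradient $n_s$, and the sets $F_s=K\cap\{d_s=0\}$ are the distinct facets. Any number of facets may meet at a point. Write $r(z)=(\sqrt{d_1(z)},\dots,\sqrt{d_S(z)})$. We study the Itô SDE
$$
dz_t=h(\theta,z_t)\,dt+g\big(\theta,z_t,r(z_t)\big)\,dB_t,\qquad z_0=z_0(\theta)\in\operatorname{int}K, \tag{1}
$$
on $[0,T]$. Here $B$ is a Brownian motion of any finite dimension, $g$ is matrix-valued, and $\theta$ ranges over a compact box $\Theta$. A dot denotes the partial derivative in one fixed coordinate of $\theta$. We write $\mathcal S^p=L^p(\Omega;C([0,T];\mathbb R^D))$, and $\mathcal LX$ for the drift of an Itô process $X$. Positive constants $c,C$ may change from line to line.

## 2 Challenges with Reaching the Boundary

**Challenge 1: Lipschitz noise is too weak.** For a viable Lipschitz SDE, $y=d_s(z)$ has drift at least $-Cy$ and noise of size at most $Cy$. Hence $\mathcal Ly^{-k}\le C_ky^{-k}$ for every $k>0$. From an interior start, the probability of being within $\varepsilon$ of a facet at time $t$ is therefore $O(\varepsilon^k)$ for every $k$.

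**Challenge 2: Sticky boundaries go too far.** One could let the process spend positive time on the boundary. However, the basic equation of this kind, that of sticky Brownian motion, has no strong solution (Warren, 1997; Engelbert and Peskir, 2014). Its path is not a function of the noise, so there is nothing to differentiate.

**Challenge 3: Square-root noise has a singular linearization.** Formally differentiating (1) gives
$$
dV_t=\big(\dot h+\nabla_zh\,V_t\big)dt+\Big(\dot g+\nabla_zg[V_t]+\sum_s\partial_{r_s}g\,\frac{\langle n_s,V_t\rangle}{2\sqrt{d_s(z_t)}}\Big)dB_t,\qquad V_0=\dot z_0. \tag{2}
$$
Gronwall's argument requires $\int dt/d_s(z_t)<\infty$. But the drift and the variance rate of $\log d_s$ are both $O(1/d_s)$, so this integral diverges on every path that reaches $F_s$. The singular term also feeds the other components of $V$, which feed back into it.

## 3 Gradients of Square-Root SDEs on Compact Polyhedra

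**Definition 1.** Equation (1) is a *root SDE* if:

- **(i)** $h$, $g$ and $z_0$ are $C^1$, with $r\in\mathbb R^S$ treated as a free argument of $g$;
- **(ii)** for each $s$, $g(\theta,z,r)^\top n_s=r_s\,\gamma_s(\theta,z,r)$ for some $C^1$ function $\gamma_s$;
- **(iii)** $\langle h(\theta,z),n_s\rangle>0$ for all $s$, $z\in F_s$ and $\theta\in\Theta$.

Near $F_s$, the distance $d_s(z_t)$ resembles a rescaled squared Bessel process. The next definition records the smallest dimension that occurs.

**Definition 2.** The *boundary index* and *tail exponent* of a root SDE are
$$
\delta_*=\inf_{\theta,\ s,\ z\in F_s}\frac{4\langle h(\theta,z),n_s\rangle}{|\gamma_s(\theta,z,r(z))|^2}\in(0,\infty],
\qquad
p_*=\begin{cases}\dfrac{(2-\delta_*)^2}{4(1-\delta_*)},&\delta_*<1,\\[2mm] \infty,&\delta_*\ge1.\end{cases}
$$

When $\delta_*<1$ we have $p_*=1+\delta_*^2/(4(1-\delta_*))$. Thus $p_*>1$ always.

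**Existence of the gradient.** Our first result holds for every root SDE (proof in Appendices B–D).

**Theorem 1.** **Suppose** that (1) is a root SDE and $1\le p<p_*$. **Then** (1) has a pathwise unique $K$-valued strong solution $z^\theta$, which spends zero time on $\partial K$, and:

- **(a)** the map $\theta\mapsto z^\theta$ is continuously differentiable from $\Theta$ to $\mathcal S^p$;
- **(b)** its partial derivative $V^\theta$ solves (2) on all of $[0,T]$;
- **(c)** for every $C^1$ functional $\ell$ on path space with bounded derivative,
$$\partial_\theta\,\mathbb E\,\ell(z^\theta)=\mathbb E\big[D\ell(z^\theta)\,V^\theta\big].$$

**Sharpness of the exponent.** No choice of coupling or geometry improves the range of $p$ (proof in Appendix E).

**Theorem 2.** **Suppose** that (1) is a root SDE whose only parameter is its initial state, and that $gg^\top$ is positive definite at $(z,r(z))$ for all $z\in\operatorname{int}K$. Let $J_t=\partial z_t/\partial z_0$. **Then**, for every $z_0\in\operatorname{int}K$ and $T>0$,
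$$
\mathbb E|J_T|^p<\infty\ \text{ for }1\le p<p_*,\qquad \mathbb E|J_T|^p=\infty\ \text{ for }p>p_*.
$$

Latent SDEs learn their initial state, so $J$ enters training directly. It has three regimes.

| Boundary index | Pathwise gradient |
|---|---|
| $\delta_*\ge1$ | unbiased, all moments finite |
| $2(\sqrt2-1)<\delta_*<1$ | unbiased, finite variance, high moments infinite |
| $0<\delta_*<2(\sqrt2-1)$ | unbiased, infinite variance |

In the last regime the state is bounded, yet its gradient has infinite variance over any horizon. Viability alone therefore does not guarantee stable gradients. The constant $2(\sqrt2-1)$ is also the threshold in DeBlassie's (2004) uniqueness theorem on the ball.

## 4 A Viable Solver with Convergent Gradients

**The solver.** We switch the square root off slowly, on a logarithmic scale. Fix a smooth $\phi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. For a step $\Delta=T/n$, put $t_k=k\Delta$ and
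$$
\kappa=\Delta^{1/12},\qquad R(y)=\sqrt y\;\phi\Big(\frac{\log y}{\log\kappa}\Big).
$$
Thus $R(y)=0$ for $y\le\kappa$ and $R(y)=\sqrt y$ for $y\ge\sqrt\kappa$. Let $\xi_k=B_{t_{k+1}}-B_{t_k}$ and $Z_0=z_0(\theta)$, and set
$$
Z_{k+1}=Z_k+h(\theta,Z_k)\Delta+g_k\,\xi_k\mathbf 1_{\{|\xi_k|\le\Delta^{1/3}\}},\qquad g_k=g\big(\theta,Z_k,(R(d_s(Z_k)))_s\big). \tag{3}
$$
Let $U_k=\partial_\theta Z_k$, which is what automatic differentiation computes. Write $\bar Z,\bar U$ for the piecewise linear interpolants.

**Theorem 3.** **Suppose** that (1) is a root SDE and $1\le p<p_*$. **Then**, for all small $\Delta$, the iterates (3) lie in $\operatorname{int}K$ for every realization of the noise. As $\Delta\to0$, we have $\bar Z\to z^\theta$ and $\bar U\to V^\theta$ in $\mathcal S^p$, uniformly in $\theta$.

**Removing the heavy tails.** Rare paths cause the heavy tails, so we sample those paths more often. Choosing the sampler from a subsolution is a known principle in rare-event simulation (Dupuis and Wang, 2007). Our Lyapunov function plays that role here.

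Let $\Phi(z,U)$ be the function (5) below, with $Y_s=d_s(z)$, $\zeta=U$, $\varepsilon=1$, and the exponents $(p_0,\delta_0)$ of Appendix C. Let $G_k$ be the total $\theta$-derivative of $g_k$, and define
$$
\vartheta_k=\frac1{p_0}\nabla_\xi\log\Phi(Z_k+g_k\xi,\ U_k+G_k\xi)\Big|_{\xi=0},\qquad
L_k=\exp\sum_{j<k}\Big(\langle\vartheta_j,\xi_j\rangle-\tfrac12|\vartheta_j|^2\Delta\Big).
$$
Under $\mathbb Q=L_n\mathbb P$, each $\xi_k$ is drawn from $\mathcal N(\vartheta_k\Delta,\Delta I)$ given the past.

**Theorem 4.** **Suppose** that (1) is a root SDE and $\ell\in C^1(\mathbb R^D)$, and let $\widehat G_k=\langle\nabla\ell(Z_k),U_k\rangle/L_k$. **Then:**

- **(a)** $\mathbb E_{\mathbb Q}\widehat G_k=\partial_\theta\mathbb E\,\ell(Z_k)$, which tends to $\partial_\theta\mathbb E\,\ell(z_t^\theta)$ as $\Delta\to0$ and $t_k\to t$;
- **(b)** for every $j\ge1$, $\mathbb E_{\mathbb Q}|\widehat G_k|^j$ is bounded uniformly in $k$, $\theta$ and small $\Delta$.

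Summing over observation times covers additive losses such as log-likelihoods. Theorems 3 and 4 are proved in Appendices D and F.

## 5 Examples

**WSP with square-root noise is a root SDE.** WSP blends smooth networks $\tilde h,\tilde g$ with an inward $C^1$ field $c_h$, using a weight $w$. Since $\tanh(x)/x$ is smooth and positive, the weight of Lu et al. factors as $w=\bar w\prod_sd_s$ with $\bar w$ smooth and positive. Keep their drift and take the square root of the weight in their noise:
$$
h=w\tilde h+(1-w)c_h,\qquad g=\sqrt w\,\operatorname{diag}(\tilde g)=\sqrt{\bar w}\,\Big(\prod_sr_s\Big)\operatorname{diag}(\tilde g).
$$
Definition 1 holds for all network weights, and
$$
\delta_*=\inf_{\theta,\ s,\ z\in F_s}\frac{4\langle c_h,n_s\rangle}{\langle\nabla w,n_s\rangle\,|n_s\odot\tilde g|^2}.
$$
Reading the same equation in the Stratonovich sense adds $\frac14\partial_i\big(w(\tilde g^i)^2\big)$ to $h^i$. This raises the index by exactly one, so all gradient moments are then finite.

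**Mass near the floor forces heavy tails.** On the cube, apply this construction coordinatewise and use the stationary drift formula of Lu et al.,
$$h^i=\tfrac12\partial_i(g^i)^2+\tfrac12(g^i)^2\partial_i\log\tilde p.$$
Let the target $\tilde p$ be $\prod_sd_s^{k_s-1}$ times a smooth positive function, with all $k_s>0$. Then $\langle h,n_s\rangle=k_s|\gamma_s|^2/2$ on $F_s$, so $\delta_*=2\min_sk_s$ for any positive $\tilde g$. The Jacobian has infinite variance as soon as some $k_s<\sqrt2-1$.

**Wright–Fisher diffusions.** On the simplex, take the noise $\sum_{i<j}\sqrt{z^iz^j}\,(e_i-e_j)\,dB^{ij}$, positive mutation rates $\mu_{ij}$, and any $C^1$ frequency-dependent selection. This is a root SDE with $\delta_*=4\min_{i\ne j}\mu_{ij}$. Its pathwise gradient is unbiased for arbitrarily weak mutation.

## 6 Discussion and Future Work

Square-root SDEs can reach the boundary and still be trained by backpropagation. One ratio on the boundary determines how heavy the gradient's tails are, and reweighting removes them.

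**Limits of the theory.** We do not decide the case $p=p_*$, and we require strictly inward drift. Our constants may grow exponentially with $T$. Theorem 2 concerns the full Jacobian in the initial state, so the derivative in a particular parameter can have lighter tails.

**From convergence to practice.** The exponent $1/12$ was chosen to simplify the proofs. We prove no convergence rate and report no experiments. Tuning the cutoff, and testing whether boundary contact improves forecasts, are natural next steps.

# Appendix

## A Summary of Related Work

| Approach | Reaches the boundary | Coupled coordinates | Pathwise derivative |
|---|---|---|---|
| Lipschitz WSP (Lu et al.) | no | yes | classical |
| Reflected SDEs (Andres; Lipshutz–Ramanan) | by reflection | yes | yes, for regular noise |
| Bessel processes (Vostrikova; Elad Altman) | yes | no | in the initial state, with sharp moments |
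| Square-root noise on the ball (Swart; DeBlassie) | yes | yes | not treated |
| This work | yes | yes | in all parameters, with sharp moments |

## B The Lyapunov Function

For $p>1$ and $0<\delta<1$, set
$$
a=\frac{2-\delta}{2p},\qquad q=\frac{1-a}2,\qquad m(p,\delta)=(2-\delta)^2-4p(1-\delta).
$$
Then $0<a<1/p$, $ap=1-\delta/2$ and $pq=(2p+\delta-2)/4>0$. For $Y>0$, $b\in\mathbb R$ and vectors $\nu,\sigma$, define
$$
\Gamma(Y,b,\nu,\sigma)=qb-\frac{p-1}2Y|\sigma|^2+pq\langle\sigma,\nu\rangle-\frac{q(pq+1)}{2Y}|\nu|^2.
$$
Substituting the value of $q$ gives the identity from which $p_*$ arises:
$$
\Gamma\Big(Y,b,\nu,\frac\nu{2Y}\Big)=q\Big(b-\frac{\delta|\nu|^2}{4Y}\Big)+\frac{m(p,\delta)}{32p}\,\frac{|\nu|^2}Y. \tag{4}
$$

Fix $\varepsilon>0$ and $0<c_0<1\le C_0$. For $\zeta\in\mathbb R^D$ and $Y\in(0,C_0]^S$, write $\zeta_s=\langle n_s,\zeta\rangle$ and $N=(\varepsilon^2+|\zeta|^2)^{1/2}$. For a constant $A\ge1$, let
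$$
\Phi=\sum_s\big(\zeta_s^2Y_s^{-2q}+N^2Y_s^{2a}\big)^{p/2}+A\,N^p\Big(1+SC_0-\sum_sY_s^{1-\delta/2}\Big). \tag{5}
$$
The term $N^2Y_s^{2a}$ smooths the power $p$ at $\zeta_s=0$. The last term absorbs the error caused by this smoothing. Note that $\Phi\ge N^p$.

**Lemma 1.** Up to a stopping time $\tau\le T$, and from deterministic initial values, let
$$dY_s=b_s\,dt+\langle\nu_s,dB\rangle,\qquad d\zeta=f\,dt+G\,dB,$$
where each $Y_s$ stays in a compact subinterval of $(0,C_0]$. Let $\sigma_s$ and $\chi_s\ge0$ be progressively measurable, with $\chi_s=0$ if $p>2$. Put $\rho^2=N^2+\sum_s\zeta_s^2(Y_s^{-1}+\chi_s)$. **Suppose** that, almost everywhere and for all $s$:

- **(i)** $|b_s|\le C_0$, $|\nu_s|^2\le C_0Y_s$, $|\sigma_s|^2\le C_0/Y_s$, $|f|\le C_0N$ and $|G|\le C_0\rho$;
- **(ii)** $|G^\top n_s-\zeta_s\sigma_s|^2\le C_0(Y_s\rho^2+\zeta_s^2\chi_s)$;
- **(iii)** whenever $Y_s\le c_0$, both $b_s-\delta|\nu_s|^2/(4Y_s)\ge c_0$ and $\Gamma(Y_s,b_s,\nu_s,\sigma_s)\ge c_0$.

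**Then** there are $A,c,C$, depending only on $p,\delta,c_0,C_0,T$ and the dimensions, such that
$$
\mathcal L\Phi\le C\Phi-c\,\mathcal D+C\mathcal E,\qquad
\mathcal D=\sum_s|\zeta_s|^pY_s^{-1-pq},\quad \mathcal E=\sum_s|\zeta_s|^pY_s^{-pq}\chi_s. \tag{6}
$$
Consequently,
$$
\sup_{\lambda>0}\lambda^p\,\mathbb P\Big(\sup_{t\le\tau}N_t\ge\lambda\Big)+\mathbb E\int_0^\tau\mathcal D\,dt\le C\Big(\Phi_0+\mathbb E\int_0^\tau\mathcal E\,dt\Big). \tag{7}
$$

*Proof.* **One facet.** Fix $s$ and drop it from $Y,b,\nu,\sigma,\chi$. Put
$$E=G^\top n_s-\zeta_s\sigma,\qquad u=\zeta_sY^{-q},\qquad e=Y^a(\varepsilon,\zeta),\qquad x=x_s=(u,e).$$
The first sum in (5) is $\sum_s|x_s|^p$, and $x$ never vanishes. Set
$$
\tilde\sigma=\sigma-\frac{q\nu}Y,\qquad k=\frac{qb}Y-\frac{q(q+1)|\nu|^2}{2Y^2}+\frac{q\langle\sigma,\nu\rangle}Y.
$$
Then $|k|+|\tilde\sigma|^2\le C/Y$ and $k-\frac{p-1}2|\tilde\sigma|^2=\Gamma/Y$. Itô's formula gives
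$$
du=u\big(-k\,dt+\langle\tilde\sigma,dB\rangle\big)+Y^{-q}\Big(\langle n_s,f\rangle-\frac{q\langle\nu,E\rangle}Y\Big)dt+Y^{-q}\langle E,dB\rangle.
$$
By (i), $e$ has drift $O(|e|/Y+Y^{a-1/2}\rho)$ and noise $O(|e|Y^{-1/2}+Y^a\rho)$. Using (ii) and $1-2q=a$, we can therefore write
$$
dx=x\big(-k\,dt+\langle\tilde\sigma,dB\rangle\big)+F\,dt+H\,dB,\qquad
Y|F|^2+|H|^2\le C\Big(Y^a\rho^2+\frac{|e|^2}Y+u^2\chi\Big).
$$
The first term of $dx$ acts only along $x$, so
$$
\mathcal L|x|^p\le-\frac{p\Gamma}Y|x|^p+C|x|^{p-1}\big(|F|+Y^{-1/2}|H|\big)+C|x|^{p-2}|H|^2.
$$
Since $\Gamma$ is bounded, (iii) gives $\Gamma/Y\ge c_0/Y-C$ for all values of $Y$. Young's inequality yields
$$
\mathcal L|x|^p\le-\frac{c|x|^p}Y+C|x|^p+C|x|^{p-2}\Big(Y^a\rho^2+\frac{|e|^2}Y+u^2\chi\Big). \tag{8}
$$

**The three error terms.** Define
$$
X^p=N^p+\sum_s|x_s|^p\le\Phi,\qquad \mathcal D'=\sum_s\frac{|x_s|^p}{Y_s}\ge\mathcal D,\qquad
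\Pi=\begin{cases}N^{p-2}\rho^2,&p\le2,\\X^{p-2}\rho^2,&p>2.\end{cases}
$$
Note that $|e|^p/Y=N^pY^{-\delta/2}$. If $p\le2$, then $|x|\ge\max(|u|,|e|)$ gives
$$
|x|^{p-2}Y^a\rho^2\le Y^{a(p-1)}\Pi,\qquad |x|^{p-2}|e|^2\le|e|^p,\qquad |x|^{p-2}u^2\le|u|^p.
$$
If $p>2$, then $\chi=0$ and $|x|^{p-2}Y^a\rho^2\le C\Pi$. Also $|x|^{p-2}|e|^2\le\eta|x|^p+C_\eta|e|^p$ for any $\eta>0$. In both cases, summing (8) gives
$$
\mathcal L\sum_s|x_s|^p\le-c\mathcal D'+CX^p+C\Pi+CN^p\sum_sY_s^{-\delta/2}+C\mathcal E. \tag{9}
$$

**The last term of $\Phi$.** By (i) and (iii),
$$
\mathcal LY^{1-\delta/2}=\Big(1-\frac\delta2\Big)Y^{-\delta/2}\Big(b-\frac{\delta|\nu|^2}{4Y}\Big)\ge cY^{-\delta/2}-C, \tag{10}
$$
and the noise of $Y^{1-\delta/2}$ is bounded. The process $N^p$ has drift $O(N^{p-2}\rho^2)$ and noise $O(N^{p-1}\rho)$. Since $N\le\rho$, the last term of (5) has drift at most
$$-cA\,N^p\sum_sY_s^{-\delta/2}+CA\,\Pi.$$
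Fix $A$ so large that this cancels the fourth term on the right of (9).

**Interaction between facets.** It remains to show that, for every $\eta>0$,
$$\Pi\le\eta\mathcal D'+C_\eta X^p+C\mathcal E.$$
If $p\le2$, use $N^{p-2}\zeta_s^2\le|\zeta_s|^p\le Y_s^{pq}|x_s|^p$ and $Y^{pq-1}\le\eta/Y+C_\eta$. The terms containing $\chi_s$ are at most $C\mathcal E$. If $p>2$, then $a\le2/p$ gives
$$\zeta_s^2/Y_s\le|x_s|^2Y_s^{-a}\le C\big(|x_s|^p/Y_s\big)^{2/p},$$
and Young's inequality applies. Taking $\eta$ small proves (6).

Finally, apply (6) to $e^{-Ct}\Phi_t$, localize, and use Fatou's lemma. Stopping at $\tau$ bounds the second term of (7). Stopping also when $N$ reaches $\lambda$ bounds the first. ∎

## C Uniqueness for the State and Its Derivative

**Choice of exponents.** By compactness, there is $b_->0$ such that $\langle h,n_s\rangle\ge b_-$ wherever $d_s$ is small enough. Consider data with
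$$
b\ge b_-,\qquad|\nu|^2\le C_1Y,\qquad\sigma=\lambda\nu/Y,\quad\lambda\in[\tfrac12,1], \tag{11}
$$
where $C_1=2\max|\gamma_s(\theta,z,r(z))|^2$. Since $pq\lambda\ge q/2$, we have
$$\Gamma\ge qb_--\tfrac12C_1(p-1+pq^2).$$
Take $p=1+\delta^2/4$. As $\delta\to0$, we have $q\sim\delta/4$, while $p-1+pq^2=O(\delta^2)$.

We may therefore fix $\delta_0<\min(\delta_*,1)$ and $p_0=1+\delta_0^2/4<2$ so that (11) implies both inequalities of Lemma 1(iii), for some $c_0>0$. Let $q_0$ be the corresponding $q$. Note that $m(p_0,\delta_0)=\delta_0^3>0$.

Call a continuous adapted solution $V$ of (2) *admissible* if
$$
\mathbb E\int_0^T\sum_s|\langle n_s,V_t\rangle|^{p_0}\,d_s(z_t)^{-1-p_0q_0}\,dt<\infty. \tag{12}
$$

**Lemma 2.** Fix $\theta$ and a filtered probability space carrying $B$.

- **(a)** Every $K$-valued solution of (1) satisfies $\mathbb E\int_0^Td_s(z_t)^{-\delta_0/2}dt<\infty$. In particular, it spends zero time on $\partial K$.
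- **(b)** Any two $K$-valued solutions coincide.
- **(c)** Along such a solution, any two admissible solutions of (2) coincide.

*Proof of (a).* Apply (10) to $Y=d_s(z)+\eta$, take expectations, and let $\eta\downarrow0$.

*Proof of (b).* Let $z,z'$ be two solutions, and use primes for quantities evaluated at $z'$. Put
$$\zeta=z-z',\qquad y_s=d_s+d_s',\qquad Y_s=y_s+\eta,\qquad\chi_s=y_s^{-1}-Y_s^{-1}.$$
Then $\nu_s=r_s\gamma_s+r_s'\gamma_s'$ and $\rho^2=N^2+\sum_s\zeta_s^2/y_s$. Since $|r_s-r_s'|\le|\zeta_s|/\sqrt{y_s}$, both $G=g-g'$ and $\gamma_s-\gamma_s'$ are $O(\rho)$. We also have the identity
$$
G^\top n_s=r_s\gamma_s-r_s'\gamma_s'=\frac{\lambda_s\zeta_s\nu_s}{y_s}+\frac{2r_sr_s'}{r_s+r_s'}(\gamma_s-\gamma_s'),\qquad\lambda_s=\frac{y_s}{(r_s+r_s')^2}\in[\tfrac12,1].
$$
Take $\sigma_s=\lambda_s\nu_s/Y_s$. Then
$$G^\top n_s-\zeta_s\sigma_s=\lambda_s\zeta_s\chi_s\nu_s+O(\sqrt{y_s}\,\rho),$$
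and $|\nu_s|^2\chi_s\le C_1$. So Lemma 1 applies with $(p_0,\delta_0)$, with constants independent of $\eta$ and $\varepsilon$. Here $\Phi_0\le C\varepsilon^{p_0}$ and
$$
\mathcal E\le\sum_s|\zeta_s|^{p_0}y_s^{-1-p_0q_0}\,\frac\eta{y_s+\eta}. \tag{13}
$$
We have $|\zeta_s|\le y_s$ and $p_0-1-p_0q_0=(p_0-1)/2-\delta_0/4>-\delta_0/2$. By (a) and dominated convergence, $\mathbb E\int\mathcal E\,dt\to0$ as $\eta\to0$. Letting $\varepsilon\to0$ in (7) then gives $\zeta=0$.

*Proof of (c).* Let $\zeta$ be the difference of two admissible solutions. Put $y_s=d_s(z)$ and define $Y_s,\chi_s$ as before, so that $\nu_s=r_s\gamma_s$. Differentiating Definition 1(ii) gives
$$G^\top n_s=\frac{\zeta_s\nu_s}{2y_s}+O(\sqrt{y_s}\,\rho).$$
The argument for (b) applies with $\lambda_s=\frac12$. This time (12) supplies the dominating function in (13). ∎

## D Proof of Theorems 1 and 3

All estimates in this section are uniform in $\theta$ and hold for small $\Delta$. Recall that $\Delta^{1/3}=\kappa^4$. The cutoff satisfies
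$$
0\le R(y)\le\sqrt y,\qquad|R(y)-\sqrt y|\le\kappa^{1/4},\qquad R'(y)=\frac{R(y)}{2y}+O\Big(\frac1{\sqrt y\,|\log\kappa|}\Big). \tag{14}
$$

**Proof that the solver is viable.** Every step has length at most $C\kappa^4\le\kappa/2$. If $d_s(Z_k)\le\kappa$, then $g_k^\top n_s=0$ and the drift points inward, so $d_s$ increases. By induction, $d_s(Z_k)\ge\kappa/2$ for all $s$ and $k$.

**Continuous interpolation.** Let $\tau$ be the first time at which $|B_t-B_{t_k}|=\kappa^4$ for some $k$ with $t\in[t_k,t_{k+1}]$, capped at $T$. Then
$$
\mathbb P(\tau<T)\le C\Delta^{-1}e^{-c\kappa^{-4}}. \tag{15}
$$
For $t\in[t_k,t_{k+1}]$ with $t\le\tau$, define
$$
Z(t)=Z_k+h(\theta,Z_k)(t-t_k)+g_k(B_t-B_{t_k}),\qquad U(t)=U_k+f_k(t-t_k)+G_k(B_t-B_{t_k}),
$$
where $f_k=\dot h+\nabla_zh\,U_k$. Freeze both processes after $\tau$. Take $\varepsilon=1$, $\zeta=U(t)$, $Y_s=d_s(Z(t))\ge\kappa/2$ and $\chi_s=0$. Write $N_k,\rho_k$ for the values of $N,\rho$ at $(Z_k,U_k)$.

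By (14), $|G_k|\le C\rho_k\le C\kappa^{-1/2}N_k$. Hence
$$
|Z(t)-Z_k|\le C\kappa^4,\qquad|U(t)-U_k|\le C\kappa^{7/2}N_k. \tag{16}
$$
It follows that $Y_s/d_s(Z_k)\to1$ uniformly, and that $N,\rho$ are comparable to $N_k,\rho_k$.

**Proof that Lemma 1 applies.** Let $p>1$ and $0<\delta<\min(\delta_*,1)$ satisfy $m(p,\delta)>0$. Such a $\delta$ exists for every $p\in(1,p_*)$, and $(p_0,\delta_0)$ is one such pair. With $\gamma_s$ evaluated at the arguments of $g_k$, take
$$b_s=\langle h(\theta,Z_k),n_s\rangle,\qquad\nu_s=R(d_s(Z_k))\gamma_s,\qquad\sigma_s=R'(d_s(Z_k))\gamma_s.$$
Condition (i) follows from the bounds above. Differentiating $g_k^\top n_s=\nu_s$ in $\theta$ gives
$$G_k^\top n_s=\langle n_s,U_k\rangle\sigma_s+O(\sqrt{Y_s}\,\rho).$$
Replacing $U_k$ by $U(t)$ changes this by $O(\kappa^3N)=O(\sqrt{Y_s}\,\rho)$, which proves (ii).

For (iii), (14) gives
$$|\nu_s|^2/Y_s\le|\gamma_s(\theta,Z_k,r(Z_k))|^2+o(1).$$
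Since $\delta<\delta_*$ and the drift is strictly inward, $\langle h,n_s\rangle-\delta|\gamma_s|^2/4$ is positive on $\Theta\times F_s$. By compactness it is bounded below nearby, which gives the first inequality. Also, by (14), $\sigma_s=\nu_s/(2Y_s)+o(1)Y_s^{-1/2}$. So $\Gamma$ differs from (4) by $o(1)$, and $m(p,\delta)>0$ gives the second inequality.

The initial states lie in a compact subset of $\operatorname{int}K$, so $\Phi_0\le C$. Lemma 1 yields
$$
\mathcal L\Phi\le C\Phi,\qquad\mathbb P\Big(\sup_{t\le\tau}N\ge\lambda\Big)\le C\lambda^{-p},\qquad\mathbb E\int_0^\tau\mathcal D\,dt\le C. \tag{17}
$$

**Proof that the gradients are bounded in $\mathcal S^p$.** The truncated increments in (3) are centered, and $|U_{k+1}-U_k|\le N_k/2$ always. For $j\ge1$, Taylor's formula gives
$$\mathbb E[N_{k+1}^j\mid\mathcal F_{t_k}]\le(1+C_j\Delta/\kappa)N_k^j.$$
Hence
$$
\mathbb E\max_kN_k^j\le C_j\Delta^{-1}e^{C_j/\kappa}. \tag{18}
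$$
By (15), (18) and Cauchy–Schwarz, the event $\{\tau<T\}$ contributes $o(1)$ to every moment. On its complement, use (17) with an exponent between $p$ and $p_*$. Thus $\bar U$ is bounded in $\mathcal S^p$ for every $p<p_*$.

**Tightness.** Now use $(p_0,\delta_0)$. Splitting according to whether $Y_s\ge\eta$, we obtain for every Borel set $I\subset[0,\tau]$ and $\eta\in(0,1)$
$$
\int_I\rho^2dt\le\frac{C|I|}\eta\sup N^2+\eta^{p_0q_0}\,\sup N^{2-p_0}\int_0^\tau\mathcal D\,dt. \tag{19}
$$
By (17) and (19), the quadratic variations of $U(\cdot)$ are equicontinuous in probability, and so are its drift parts. Thus the laws of $U(\cdot)$ are tight on path space. The laws of $Z(\cdot)$ are tight because its coefficients are bounded.

**Identification of the limit.** Take any sequences $\Delta_i\to0$ and $\theta_i\to\theta$. We use Lemma 1.1 of Gyöngy and Krylov (1996): random elements of a Polish space converge in probability if every pair of subsequences has a further subsequence whose joint law converges to a law supported on the diagonal.

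Take two subsequences of $(Z(\cdot),U(\cdot))$, together with $B$. By tightness and Skorokhod's representation, we may assume that they converge uniformly, almost surely. The limit of $B$ is a Brownian motion in the joint filtration of all the limits, since independence of its increments from the past is preserved. Let $(z,V)$ be either limit pair.

By (14), the coefficients of $Z(\cdot)$ converge to those of (1). So $z$ is a $K$-valued solution, and by Lemma 2(a) it spends zero time on $\partial K$. Therefore, for almost every $t$, with $t\in[t_k,t_{k+1})$,
$$
R'(d_s(Z_k))\langle n_s,U_k\rangle\longrightarrow\frac{\langle n_s,V_t\rangle}{2\sqrt{d_s(z_t)}}.
$$
Fatou's lemma and (17) give (12), which makes the right side square integrable in time. The left side is $O(\rho)$. Apply (19) to the set of times at which the two sides differ by more than a fixed amount, whose measure tends to zero. This shows that the convergence holds in $L^2(dt)$, in probability. The stochastic integrals therefore converge, and $V$ is an admissible solution of (2).

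By Lemma 2(b) and (c), the two limit pairs coincide. So $(Z(\cdot),U(\cdot))$ converges in probability on the original space. Its limit $(z^\theta,V^\theta)$ is adapted to $B$, and the same passage to the limit shows that it solves (1) and (2) admissibly. By Lemma 2, it does not depend on the chosen sequences.

**Conclusion.** By (15), (16) and the moment bounds, $(\bar Z,\bar U)\to(z^\theta,V^\theta)$ in $\mathcal S^p$ for every $p<p_*$. This holds along all sequences $\Delta_i\to0$, $\theta_i\to\theta$. Since $\Theta$ is compact, the convergence is uniform and the limits are continuous in $\theta$. This proves Theorem 3.

For fixed $\Delta$, the map $\theta\mapsto\bar Z$ is $C^1$ into $\mathcal S^p$, because the truncated increments are bounded. These maps and their partial derivatives converge uniformly, so the limit is $C^1$ with partial derivative $V^\theta$. This proves Theorem 1(a) and (b).

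For (c), let $z'$ be the solution at a nearby parameter and write
$$\ell(z')-\ell(z)=\int_0^1D\ell\big(z+v(z'-z)\big)(z'-z)\,dv.$$
Divide by the parameter increment, and use (a) with $p=1$ and bounded convergence. ∎

## E Proof of Theorem 2

Finiteness for $p<p_*$ is part of Theorem 1. Let $p>p_*$. We show that the $p$th moment grows at rate $c/\varepsilon$ in a layer at distance $\varepsilon$ from a facet, while reaching the layer costs much less. The mechanism resembles instantaneous blow-up for a supercritical inverse-square potential (Baras and Goldstein, 1984).

By continuity, there is a point $z^\circ$ in the relative interior of a facet $F_s$ at which $\delta=4\langle h,n_s\rangle/|\gamma_s|^2$ satisfies $\delta<1$ and $m=m(p,\delta)<0$. Write $y=d_s(z)$ and $\gamma=\gamma_s$. Let $O_1\subset O_2\subset O_3$ be small balls about $z^\circ$ with distinct radii, whose closures meet no other facet.

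**A test function.** Define
$$
\mathcal A\psi=2x\psi''+(\delta+2p)\psi'+\frac{p(p-1)}{2x}\psi.
$$
With $Q=(2p+\delta-2)/4$, one has $\mathcal Ax^{-Q+\lambda}=(2\lambda^2-m/8)\,x^{-Q+\lambda-1}$ for $\lambda\in\mathbb C$. Put $\omega=\sqrt{|m|}/8$, $M=e^{\pi/(2\omega)}$ and $\psi(x)=x^{-Q}\cos^2(\omega\log x)$. Then
$$
\psi(1)=1,\qquad\psi(M^{\pm1})=0,\qquad\mathcal A\psi=\frac{|m|}{16}x^{-Q-1}>0\ \text{ on }[1/M,M].
$$

**Growth inside the layer.** Let $V\neq0$ solve the linear equation in (2), which is now homogeneous, and put $v=\langle n_s,V\rangle$. For $\beta\in(0,\frac12]$, set
$$\Psi=|v|^p\psi(y/\varepsilon)-\beta|V|^p.$$
Consider times at which $z\in O_3$, $y/\varepsilon\in[1/M,M]$ and $\Psi\ge0$. At such times $|V|\le C_\beta|v|$, and Definition 1(ii) gives
$$
\frac{dv}v=O_\beta(1)\,dt+\Big\langle\frac\gamma{2\sqrt y}+O_\beta(1),\,dB\Big\rangle,\qquad dy=\langle h,n_s\rangle dt+\sqrt y\,\langle\gamma,dB\rangle.
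$$
By Itô's formula,
$$
\mathcal L\big(|v|^p\psi\big)=\frac{|v|^p}\varepsilon\Big[\frac{|\gamma|^2}4\mathcal A\psi+\Big(\langle h,n_s\rangle-\frac{\delta|\gamma|^2}4\Big)\psi'+O_\beta(\sqrt\varepsilon)\Big]\ge\frac{c_1|v|^p}\varepsilon.
$$
The inequality holds once $O_3$ is small and $\varepsilon\le\varepsilon_0(\beta)$, with $c_1>0$ independent of $\beta$. Let $c_2=c_1/(2\max_{[1/M,M]}\psi)$. For small $\varepsilon$,
$$
\mathcal L|V|^p\le C|V|^p+\frac C\varepsilon|V|^{p-2}v^2\le\frac{c_2|V|^p+C_2|v|^p}\varepsilon,
$$
with $C_2$ independent of $\beta$. Here we used $|v|\le|V|$ if $p\le2$, and Young's inequality otherwise. Choosing $\beta\le c_1/(2C_2)$ gives
$$
\mathcal L\Psi\ge c_2\Psi/\varepsilon. \tag{20}
$$

Suppose that at a stopping time $\tau_1$ we have $z\in O_2$, $y=\varepsilon$ and $V=n_s$, so that $\Psi\ge\frac12$. Let $\tau_2$ be the first later time at which $\Psi=0$ or $z$ leaves $O_3$, capped at $\tau_1+\varepsilon^{2/3}$. Since $\psi(M^{\pm1})=0$, the ratio $y/\varepsilon$ stays in $[1/M,M]$ until $\tau_2$.

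Conditionally on $\mathcal F_{\tau_1}$, we have two bounds:

- $\mathbb E|V_{\tau_2}|^{2p}\le e^{C\varepsilon^{-1/3}}$, because the noise coefficients of the linear equation are $O(\varepsilon^{-1/2})$;
- $z$ leaves $O_3$ by time $\tau_2$ with probability at most $Ce^{-c\varepsilon^{-2/3}}$, because its coefficients are bounded.

By (20), $e^{-c_2(t-\tau_1)/\varepsilon}\Psi_t$ is a submartingale on $[\tau_1,\tau_2]$. By Cauchy–Schwarz, exits from $O_3$ contribute $o(1)$ to its terminal expectation. Paths stopped at $\Psi=0$ contribute nothing. Since $\Psi\le C|V|^p$, we conclude that
$$
\mathbb E\big[|V_{\tau_2}|^p\mid\mathcal F_{\tau_1}\big]\ge c\,e^{c_2\varepsilon^{-1/3}}. \tag{21}
$$

**Reaching the layer.** Since $\delta<1$, we may also assume that in $O_3\cap\operatorname{int}K$,
$$
\mathcal L\sqrt y\le-c,\qquad\mathcal L\log y\le-c/y. \tag{22}
$$
Until $z$ meets $\partial K$, the coefficients of (2) are locally bounded, so $J$ is invertible. Fix a small $y_0>0$. By interior ellipticity and the support theorem, there is an event $\Omega_0\in\mathcal F_{T/4}$ of positive probability on which:

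- $z$ stays in $\operatorname{int}K$ until time $T/4$;
- $z_{T/4}\in O_1$ and $y_1<y_{T/4}<y_0$, for some constant $y_1>0$;
- $|J_{T/4}^{-1}|\le C$.

Work conditionally on $\Omega_0$, with $\varepsilon<y_1$. Let $\tau_1$ be the first time after $T/4$ at which $y=\varepsilon$ or $z$ leaves $O_2$, capped at $T/2$. By (22),
$$
\mathbb E(\tau_1-T/4)\le C\sqrt{y_0},\qquad\mathbb E\int_{T/4}^{\tau_1}\frac{dt}y\le C|\log\varepsilon|.
$$
There is $t_0\in(0,T/4)$, independent of $y_0$, such that $z$ stays in $O_2$ for a further time $t_0$ with probability at least $3/4$. For $y_0$ small, the first bound therefore gives $y_{\tau_1}=\varepsilon$ and $z_{\tau_1}\in O_2$ with probability at least $1/2$.

In $O_3$, the inverse $J^{-1}$ solves a linear SDE with drift coefficient $O(1/y)$ and noise coefficients $O(y^{-1/2})$. Itô's formula and the second bound give $\mathbb E\log^+|J_{\tau_1}^{-1}|\le C|\log\varepsilon|$. By Markov's inequality, for all small $\varepsilon$ there is an event in $\mathcal F_{\tau_1}$, of unconditional probability at least $\mathbb P(\Omega_0)/4$, on which
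$$y_{\tau_1}=\varepsilon,\qquad z_{\tau_1}\in O_2,\qquad|J_{\tau_1}^{-1}|\le e^{(\log\varepsilon)^2}.$$
On this event, apply (21) to $V_t=J_tJ_{\tau_1}^{-1}n_s$. We obtain
$$
\mathbb E\sup_{t\le T}|J_t|^p\ge c\exp\big(c_2\varepsilon^{-1/3}-p(\log\varepsilon)^2\big).
$$
Letting $\varepsilon\to0$ shows that the left side is infinite.

**From the supremum to time $T$.** By Theorem 1, $\mathbb E\sup_t|J_t|<\infty$. Hence $J_t-\int_0^t\nabla_zh\,J_u\,du$ is a true martingale. For $t\le t'\le T$, this gives
$$
\mathbb E\big[|J_{t'}|\mid\mathcal F_t\big]\le\mathbb E\big[|J_T|\mid\mathcal F_t\big]+C\int_{t'}^T\mathbb E\big[|J_u|\mid\mathcal F_t\big]du.
$$
By Gronwall's lemma, $|J_t|\le e^{CT}\mathbb E[|J_T|\mid\mathcal F_t]$. If $J_T$ were in $L^p$, Doob's inequality would put $\sup_t|J_t|$ in $L^p$, a contradiction. ∎

## F Proof of Theorem 4

**Bounds on the shift.** Consider the region where all $d_s\ge\kappa/2$. Since $|x_s|\ge NY_s^a$ and $a+q\le1$, we have $Y_s^{-q}\le C|x_s|/(\kappa N)$ there. It follows from (5) that, up to second order, each derivative of $\log\Phi$ costs a factor at most $C/\kappa$ in $z$, and at most $C/(\kappa N)$ in $U$.

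Let $P_t=\Phi(Z(t),U(t))^{1/p_0}$, and write $dP/P=\mu_t\,dt+\langle\vartheta(t),dB\rangle$ on $[0,\tau]$. Then $\vartheta(t_k)=\vartheta_k$. Using $|g_k|\le C$, $|G_k|\le C\kappa^{-1/2}N_k$ and (16), we get
$$
|\vartheta_k|\le C\kappa^{-3/2}\ \text{ for all }k,\qquad|\vartheta(t)-\vartheta_k|\le C\kappa\ \text{ for }t\in[t_k,t_{k+1}),\ t\le\tau. \tag{23}
$$
By (17) and the concavity of $x\mapsto x^{1/p_0}$, we also have $\mu_t\le C$.

**Proof of (a).** By (23), $L$ is a positive martingale. Hence
$$\mathbb E_{\mathbb Q}\widehat G_k=\mathbb E\langle\nabla\ell(Z_k),U_k\rangle=\partial_\theta\mathbb E\,\ell(Z_k).$$
The limit follows from Theorem 3 and Theorem 1(c).

**Proof of (b).** On each step, put $d\tilde B=dB-\vartheta_k\,dt$ and $\alpha_t=\vartheta(t)-\vartheta_k$. By Girsanov's theorem, $\tilde B$ is a $\mathbb Q$-Brownian motion. On $\{\tau=T\}$,
$$
\frac{|U_k|}{L_k}\le\frac{P_{t_k}}{L_k}=P_0\exp\Big(\int_0^{t_k}\mu_t\,dt+\int_0^{t_k}\langle\alpha_t,d\tilde B_t\rangle-\frac12\int_0^{t_k}|\alpha_t|^2dt\Big).
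$$
Here $P_0\le C$, $\mu_t\le C$ and $|\alpha_t|\le C\kappa$. So the right side, with its integrals stopped at $\tau$, has uniformly bounded $\mathbb Q$-moments of every order.

On the complementary event, (23) gives $\mathbb E L_k^{3(1-j)}\le e^{C_j\kappa^{-3}}$. By Hölder's inequality, (15) and (18),
$$
\mathbb E_{\mathbb Q}\big[(|U_k|/L_k)^j;\ \tau<T\big]=\mathbb E\big[|U_k|^jL_k^{1-j}\,(L_n/L_k);\ \tau<T\big]\le C_j\Delta^{-1}\exp\big(C_j\kappa^{-3}-c\kappa^{-4}\big),
$$
where we also used that, by (23), every fixed moment of $L_n/L_k$ is at most $e^{C\kappa^{-3}}$. The right side tends to zero. Since $\nabla\ell$ is bounded on $K$, this proves (b). ∎
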